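\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\calB}{{\cal B}}
\newcommand{\calP}{{\cal P}}
\newcommand{\calR}{{\cal R}}
\newcommand{\calZ}{{\cal Z}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbS}{{\mathbb S}}

\begin{document}

\title{Optimal estimation of the shape of the density contours
of star-shaped distributions with unknown location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density of a star-shaped distribution is constant on the dilates of one
surface about a point, the location. Kamiya [arXiv:1701.05994] gave a strongly
consistent estimator of this surface when the location is known. In the present
paper, the location is unknown, and no symmetry, unimodality or moment condition
is imposed. We obtain strong consistency for every continuous shape and every
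almost everywhere continuous density generator. For shapes of H\"older smoothness
$\beta\ge1$ in $\bbR^p$, we show that the shape can be estimated, up to
translation, at the rate $(\log n/n)^{\beta/(2\beta+p-1)}$ in the Hausdorff
distance, uniformly over all locations and all measurable generators, and
adaptively in $\beta$. This rate cannot be improved even if the location and the
generator are known. Unless the distribution is uniform on a star-shaped set, the
location is recovered too, and no translation is needed.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Star-shaped distributions (Kamiya, Takemura and Kuriki \cite{KTK08}) have
densities of the form $h(r(x-\mu))$. Here $\mu$ is the location, the positively
homogeneous function $r$ describes the shape of the density contours, and $h$,
which we call the generator, describes the radial behavior. The class extends the
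elliptically contoured distributions and accommodates skewness, heavy tails and
non-monotone radial profiles. The $v$-spherical distributions of Fern\'andez,
Osiewalski and Steel \cite{FOS95} rest on the same idea.

Kamiya \cite{K17} observed that the density of the direction
$(x-\mu)/\|x-\mu\|$ determines the shape. For known $\mu$, he turned a kernel
estimator of this density into an estimator of the shape, and proved its strong
consistency in the Hausdorff distance (Theorem 3.1 of \cite{K17}). Rates for
known $\mu$ follow on combining his argument with sup-norm bounds for directional
density estimators, such as those of Baldi, Kerkyacharian, Marinucci and Picard
\cite{BKMP09}. For unknown $\mu$, Section 5 of \cite{K17} suggests plugging in the
sample mean under central symmetry, or an estimated mode under strict monotonicity
of $h$. In general, however, $\mu$ is neither a mean nor a mode. It need not even
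be identifiable, so it cannot be estimated uniformly well over all $h$.

In the present paper, we show that the shape can nevertheless be estimated
without loss in the rate. We first give an estimator which is strongly consistent
for all continuous $r$ and all almost everywhere continuous $h$
(Theorem \ref{th:consistency}). Our main result (Theorem \ref{th:main}) is that,
for $r$ of smoothness $\beta\ge1$, the minimax Hausdorff risk for the shape up to
translation, over all $\mu$ and all measurable $h$, is of exact order
$(\log n/n)^{\beta/(2\beta+p-1)}$. The reason is a dichotomy. If two star-shaped
distributions are close, then either their locations are close, or both densities
drop sharply to almost zero across a common contour. In both cases their shapes
are close.

The nearest related work is that of Xu and Samworth \cite{XS21}, who treated
log-concave densities with convex contours. They proved that in this class the
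location is identifiable except for uniform distributions, estimated the convex
body from observations in narrow cones, and bounded the risk of the resulting
plug-in density estimators. Liebscher and Richter \cite{LR16}, \cite{LR20} studied
estimation with parametric models for the shape. Tsybakov \cite{T97} found optimal
rates for a single level set which is star-shaped about a known point, under
conditions on the density near that level. To our knowledge, no earlier result
covers a nonparametric shape with unknown location and unrestricted generator.

The paper proceeds as follows. Section \ref{sec:star-shaped} sets up the model.
We define our estimators in Section \ref{sec:estimator} and prove strong
consistency in Section \ref{sec:consistency}. The dichotomy is established in
Section \ref{sec:stability}, and the optimal rate in Section \ref{sec:rate}.
Section \ref{sec:examples} contains examples, and Section \ref{sec:remarks} lists
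what remains open.

\section{Star-shaped distribution with a location and the shape of its density
contours}
\label{sec:star-shaped}

In this section, we specify the model, the loss and the smoothness classes.

Let $p\ge2$, and let $\calR$ be the set of continuous functions $r$ on $\bbR^p$
which are positive off the origin and satisfy $r(cx)=cr(x)$ for $c\ge0$ and
$\int_{\bbS^{p-1}}r(u)^{-p}du=1$. The last condition only fixes a scale. We write
$P=(\mu,r,h)$ for the distribution
\[
x\sim h(r(x-\mu))dx,
\]
where $\mu\in\bbR^p$, $r\in\calR$, and $h\ge0$ is a Borel function with
$\int_0^\infty h(s)s^{p-1}ds=1$. The shape is $Z:=\{r=1\}$. It bounds the set
$\calZ:=\{r\le1\}$, whose volume is $1/p$. Accents on $r$ carry over to $Z$ and
$\calZ$.

In the coordinates $x=\mu+su/r(u)$, $s>0$, $u\in\bbS^{p-1}$, we have
$dx=s^{p-1}r(u)^{-p}ds\,du$. Hence the level $s=r(x-\mu)$ and the direction $u$
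are independent, with densities $h(s)s^{p-1}$ and $r(u)^{-p}$ (Theorem 4.1 of
\cite{KTK08}).

We call $h$ \emph{flat} if it is a.e.\ a multiple of the indicator of an interval
$(0,s)$, so that $P$ is uniform on $\mu+s\calZ$. For the uniform distribution on a
convex body, every interior point can serve as $\mu$, and $Z$ is determined only up
to translation. Besides the Hausdorff distance $\delta_H$, we therefore use
\[
\delta_H^*(S,S'):=\inf_{c\in\bbR^p}\delta_H(S+c,S').
\]

We shall bound these distances by inclusions. Let $r,\tilde r\in\calR$, and suppose
$s_1\calZ\subset m+t\tilde\calZ\subset s_2\calZ$ with $s_1,t>0$. Comparing volumes
gives $s_1\le t\le s_2$. So $\tilde\calZ+m/t$ lies between $(s_1/s_2)\calZ$ and
$(s_2/s_1)\calZ$, and its boundary meets every ray from the origin. Thus
\begin{equation}
\label{eq:sandwich}
\max\left\{\delta_H(\tilde Z+m/t,Z),\ \delta_H(\tilde\calZ+m/t,\calZ)\right\}
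\le\frac{s_2/s_1-1}{\min_{\bbS^{p-1}}r}.
\end{equation}

Fix an integer $k\ge1$ and a number $A\ge1$. For $1\le\beta\le k$, let $\calR(\beta)$
consist of the $r\in\calR$ such that $r\ge1/A$ on $\bbS^{p-1}$ and
\[
|\partial^jr(x)|\le A,\qquad
|\partial^jr(x)-\partial^jr(x')|\le A\|x-x'\|^{\min(1,\,\beta-|j|)}
\]
for all multi-indices with $|j|<\beta$ and all $x,x'$ with norms in $[1/2,2]$ and
$\|x-x'\|\le1$. These classes decrease in $\beta$, and their members are uniformly
Lipschitz on $\bbR^p$. Let $\calP(\beta)$ be the set of all $(\mu,r,h)$ with
$r\in\calR(\beta)$. No condition is placed on $\mu$ or $h$.

Recall that a function $\varphi$ on $\bbS^{p-1}$ with bounded $\beta$-H\"older
norm satisfies
\begin{equation}
\label{eq:interpolation}
|\varphi(u)-\varphi(v)|\le C\|\varphi\|_\infty^{1-1/\beta}\|u-v\|,
\end{equation}
where $C$ depends only on $p$, $k$ and the bound on the norm. This is trivial for
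$\beta=1$. For $\beta>1$, work in a chart, on a ball of radius
$R=c\|\varphi\|_\infty^{1/\beta}$. The Taylor polynomial at the center is
$O(\|\varphi\|_\infty)$ on this ball, so its gradient at the center is
$O(\|\varphi\|_\infty/R)$.

\section{Estimation of the shape}
\label{sec:estimation}

In this section, we construct two estimators from an i.i.d.\ sample
$x_1,\ldots,x_n$ from $P$ and study their convergence. The empirical distribution
is denoted by $P_n$.

\subsection{Proposed estimators}
\label{sec:estimator}

In this subsection, we define one estimator for continuous shapes and one for
smooth shapes.

The first looks for contours along which a histogram is nearly constant. Let
$\hat g_n$ be the histogram density estimator on the grid of cubes of side
$1/\lceil n^{1/(4p)}\rceil$, and let $B(x,\delta)$ denote a closed ball. Call
$(m,\tilde r)\in\bbR^p\times\calR$ \emph{$\delta$-admissible} if
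\[
\inf_{B(x,\delta)}\hat g_n\le\sup_{B(x',\delta)}\hat g_n+\delta
\]
whenever $\|x\|,\|x'\|\le1/\delta$ and $\tilde r(x-m)=\tilde r(x'-m)$. Let $j_n$ be
the largest integer $j\le n$ for which a $1/j$-admissible pair exists, and let
$(\check\mu_n,\check r_n)$ be such a pair (a fixed default if there is none). We
choose it as a function of the cell counts, which take countably many values, so
it is measurable.

The second is a minimum distance estimator in the spirit of Yatracos \cite{Y85}.
As in Donoho \cite{D88}, it prefers the most regular model compatible with the
data. Let $\calB$ be the class of intersections of at most $2p$ sets of the form
$\{\pi>0\}$, where $\pi$ is a polynomial of degree at most $k+1$ with rational
coefficients. Put
\[
d(P,\tilde P):=\sup_{B\in\calB}\left|P(B)^{1/2}-\tilde P(B)^{1/2}\right|.
\]
If both distributions have densities, the supremum is unchanged when real
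coefficients are allowed, and we then allow them. In that case $d$ is invariant
under translations, rotations and dilations.

The class $\calB$ has a finite Vapnik--Chervonenkis dimension $V$ (Section 2.6 of
\cite{VW96}). The relative deviation inequalities of Vapnik and Chervonenkis (see
Theorem 5.1 of \cite{BBL05}) state that each of
\[
\sup_{B\in\calB}\frac{P(B)-P_n(B)}{P(B)^{1/2}},\qquad
\sup_{B\in\calB}\frac{P_n(B)-P(B)}{P_n(B)^{1/2}}
\]
exceeds $\epsilon$ with probability at most $4(2n+1)^V\exp(-n\epsilon^2/4)$. Hence
\begin{equation}
\label{eq:VC}
\Pr\{d(P_n,P)>\epsilon_n\}\le\frac{8}{(2n+1)^3},\qquad
\epsilon_n:=2\sqrt{\frac{(V+3)\log(2n+1)}{n}}.
\end{equation}

For each $\beta$, fix a sequence in $\calP(\beta)$ which is dense in total
variation. Among the values $\beta=1+j/\lceil\log(n+1)\rceil\le k$, $j=0,1,\ldots$,
take the largest whose sequence has a member $\tilde P$ with
$d(P_n,\tilde P)\le2\epsilon_n$. Let $\hat P_n=(\hat\mu_n,\hat r_n,\hat h_n)$ be
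the first such member (a fixed default if there is none).

Our estimators of the shape are $\check Z_n=\{\check r_n=1\}$ and
$\hat Z_n=\{\hat r_n=1\}$.

\subsection{Strong consistency}
\label{sec:consistency}

In this subsection, we show that $\check Z_n$ is strongly consistent when
$r\in\calR$ and $h$ is continuous almost everywhere. To simplify notation, we
measure all locations from $\mu$, so that $\mu={\bf 0}$.

By \eqref{eq:VC} and the Borel--Cantelli lemma,
$\sup_x|\hat g_n(x)-E\hat g_n(x)|\to0$ a.s. We work on this event. If $s>0$ is a
continuity point of $h$ and $\delta_n\to0$, then
\begin{equation}
\label{eq:histogram}
\hat g_n\to h(s)\quad\text{uniformly on the $\delta_n$-neighborhood of }sZ.
\end{equation}

We first check that $j_n\to\infty$. Fix $\delta>0$. There is a finite set of
continuity points with the following property: any two points in the ball of radius
$1/\delta$ with the same value of $r$ can be moved radially, by at most $\delta$,
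onto a common surface $sZ$ with $s$ in this set. By \eqref{eq:histogram}, the true
pair is therefore $\delta$-admissible for all large $n$.

Now let $s_1<s_2$ be continuity points with $h(s_1)\ne h(s_2)$, and put
$b(x):=\check r_n(x-\check\mu_n)$. Since $p\ge2$, the surfaces $s_iZ$ are connected,
so $I_i:=b(s_iZ)$, $i=1,2$, are compact intervals. By admissibility and
\eqref{eq:histogram}, they are disjoint for all large $n$. Put $t_n:=\max I_1$. If we
start at a point of $s_1\calZ$ and move directly away from $\check\mu_n$, then $b$
increases, and we reach $s_1Z$ and later $s_2Z$. Hence $b\le t_n$ on $s_1\calZ$, and
$t_n<\max I_2$. By disjointness, $t_n<\min I_2$. The connected set $\{b\le t_n\}$
thus contains $s_1\calZ$ and avoids $s_2Z$, so
\begin{equation}
\label{eq:trapped}
s_1\calZ\subset\check\mu_n+t_n\check\calZ_n\subset s_2\calZ
\quad\text{for all large }n.
\end{equation}

Call $s>0$ a \emph{change point} if each of its neighborhoods contains such a pair
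$s_1,s_2$. By \eqref{eq:sandwich}, \eqref{eq:trapped} and a diagonal argument, for
each change point $s$ there are $t_n\to s$ with
\begin{equation}
\label{eq:change}
\delta_H(\check Z_n+\check\mu_n/t_n,Z)\to0,\qquad
\delta_H(\check\calZ_n+\check\mu_n/t_n,\calZ)\to0.
\end{equation}
On an open interval without change points, $h$ is a.e.\ constant. As
$\int h(s)s^{p-1}ds=1$, there is at least one change point, and if there is only
one, then $h$ is flat. If there are two, then \eqref{eq:change} holds for two
sequences $t_n,t_n'$ with different limits. Since $\delta_H(S+c,S)=\|c\|$ for compact
$S$, we get $\check\mu_n(1/t_n-1/t_n')\to{\bf 0}$, that is, $\check\mu_n\to{\bf 0}$.

We have thus proved the following.

\begin{theorem}
\label{th:consistency}
Let $x_1,\ldots,x_n$ be i.i.d.\ from $h(r(x-\mu))dx$, where $\mu\in\bbR^p$,
$r\in\calR$ and $h$ are unknown and $h$ is continuous almost everywhere. Then
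\[
\delta_H^*(\check Z_n,Z)\to0,\qquad\delta_H^*(\check\calZ_n,\calZ)\to0\qquad{\rm a.s.}
\]
If $h$ is not flat, the same holds with $\delta_H$ in place of $\delta_H^*$, and
$\check\mu_n\to\mu$ a.s.
\end{theorem}

\subsection{Stability of the shape}
\label{sec:stability}

In this subsection, we show that two members of $\calP(\beta)$ which are close in
$d$ have nearly the same shape. The argument is deterministic, and the generators
are arbitrary.

Consider a sequence of pairs $P=({\bf 0},r,h)$ and $\tilde P=(m,\tilde r,\tilde h)$
in $\calP(\beta)$, where $\beta\in[1,k]$ may vary, and positive numbers $\eta\to0$
such that
\begin{equation}
\label{eq:close}
d(P,\tilde P)\le\psi\,\eta^{(p-1)/2},\qquad\psi:=\eta^\beta.
\end{equation}
We suppress the index of the sequence, and all statements are meant for large
indices. The positive constants $c,C$, and those implied by $O$, $\lesssim$ and
$\asymp$, do not depend on the index, or on the directions and levels involved.
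Note that $|P(B)-\tilde P(B)|\le2\psi$ for $B\in\calB$. Put
\[
\theta:=\|m\|,\quad b(x):=\tilde r(x-m),\quad
G(s):=P(r>s),\quad\tilde G(t):=\tilde P(b>t),
\]
and $\lambda(u):=\tilde r(u)/r(u)$ for $u\in\bbS^{p-1}$. Our goal is to verify that,
after a dilation of $\bbR^p$ which depends only on $P$, the following hold.
\begin{itemize}
\item[(a)] $\|\lambda-1\|_\infty=O(\theta+\psi)$.
\item[(b)] If $\theta/\psi\to\infty$, there are $s_0\asymp1$ and $t_0\asymp1$ such
that $r(m)<s_0$, $G(s_0+\epsilon)\to0$ for every $\epsilon>0$, and
$D:=\max_{x\in s_0Z}|b(x)-t_0|=O(\psi)$.
\end{itemize}

\medskip\noindent{\it Step 1: Narrow cones.}
Let $\Gamma(v,w)$ be the open circular cone with vertex ${\bf 0}$, axis
$v\in\bbS^{p-1}$ and half-angle $w$. Then $P(\Gamma(v,w))\asymp w^{p-1}$. Define
\[
b_u(s):=b(su/r(u)),\qquad F_u(s):=\int_s^\infty\tilde h(b_u(y))y^{p-1}dy,
\]
and $\bar F_{v,w}(s):=\tilde P(\Gamma\cap\{r>s\})/P(\Gamma)$, where
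$\Gamma=\Gamma(v,w)$. Then $\bar F_{v,w}(s)$ is the average of $F_u(s)$ over the unit
vectors $u\in\Gamma$, with weight $r(u)^{-p}$. We claim that, for $\eta\le w=o(1)$,
\begin{equation}
\label{eq:test}
\bar F_{v,w}(s(1+\delta))-C\psi\le G(s)\le\bar F_{v,w}(s(1-\delta))+C\psi,
\qquad\delta:=Cw^\beta,
\end{equation}
for all $v$ and all $s>0$.

Let $\pi$ be the Taylor polynomial of $r$ at $v$ of degree $\lceil\beta\rceil-1$, and
let $r^*(x):=(v^Tx)\pi(x/v^Tx)$. By homogeneity, $|r^*/r-1|\le\delta/4$ on $\Gamma$.
The sets $B_\pm:=\Gamma\cap\{r^*>s(1\pm\delta/2)\}$ belong to $\calB$, as is seen on
multiplying the last inequality by $(v^Tx)^k$. Within $\Gamma$,
\[
\{r>s(1+\delta)\}\subset B_+\subset\{r>s\}\subset B_-\subset\{r>s(1-\delta)\}.
\]
Writing $d=d(P,\tilde P)$, we have
$|P(B_\pm)-\tilde P(B_\pm)|\le d\,(2P(\Gamma)^{1/2}+d)\lesssim\psi P(\Gamma)$. Since
$P(\Gamma\cap\{r>s\})=P(\Gamma)G(s)$, \eqref{eq:test} follows.

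\medskip\noindent{\it Step 2: Choice of the scale.}
We show that there are $c_0,q>0$, depending only on $p$ and $A$, such that
\begin{equation}
\label{eq:outer-mass}
G(s_1)\ge2q,\qquad s_1:=(1+4c_0)r(m).
\end{equation}
We may assume $m\ne{\bf 0}$. Put $e:=m/\theta$. For small $c$, the ball
$B(m,c\theta)$ lies in $\Gamma(e,2c)$, and this cone has $P$-probability at most
$1/4$. So the ball has $\tilde P$-probability at most $1/2$, and
$\tilde G(c\theta/A)\ge1/2$. For a small constant $w_0$, let
\[
B:=\{x\in m+\Gamma(e,w_0):e^T(x-m)>c\theta/(2A^2)\}\in\calB.
\]
This set contains $(m+\Gamma(e,w_0))\cap\{b>c\theta/A\}$. By the independence of level
and direction, $\tilde P(B)\gtrsim1$, and hence $P(B)\gtrsim1$. For $x\in B$ and
$\tau:=e^T(x-m)$, the Lipschitz property gives
\[
r(x)\ge(\theta+\tau)r(e)-C\tau\tan w_0\ge(\theta+\tau/2)r(e)>(1+c/(4A^2))\,r(m).
\]
This proves \eqref{eq:outer-mass}.

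A dilation of $\bbR^p$ changes $m,h,\tilde h$, but not $r,\tilde r$ or $d$. Since $G$
is continuous, we may and do assume $G(1)=q$. Then $s_1<1$ and $\theta\lesssim1$.

\medskip\noindent{\it Step 3: Proof of {\rm(a)}.}
We have $b_u(y)=(y/r(u))\,\tilde r(u-r(u)m/y)$, and $\tilde r$ is Lipschitz. So, for
$y\ge1/2$,
\begin{equation}
\label{eq:bu}
b_u(y)=\lambda(u)y+O(\theta),\qquad b_u'(y)=\lambda(u)+O(\theta)\quad\text{a.e.}
\end{equation}
If $\theta\to0$, the substitution $t=b_u(y)$ is bi-Lipschitz and gives
\begin{equation}
\label{eq:Fu}
F_u(s)=(1+O(\theta))\,\lambda(u)^{-p}\,\tilde G(b_u(s)),\qquad s\ge1/2.
\end{equation}

Suppose that $\nu:=\|\lambda-1\|_\infty$ satisfies $\nu/(\theta+\psi)\to\infty$ along
a subsequence. As $\nu$ is bounded, $\theta\to0$. The normalization of $r$ and
$\tilde r$ forces $\lambda$ to take the value $1$, so its maximum $\lambda_1$ and its
minimum $\lambda_2$ differ by at least $\nu$. By \eqref{eq:interpolation}, $\lambda$
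oscillates by $O(\nu(\psi/\nu)^{1/\beta})=o(\nu)$ in a cone of half-angle $\eta$. Apply
\eqref{eq:test}, with $w=\eta$ and $s=1$, at a maximizer and at a minimizer of
$\lambda$. With \eqref{eq:Fu}, this gives
\[
q\lambda_1^p-o(\nu)\le\tilde G(\lambda_1-o(\nu))
\le\tilde G(\lambda_2+o(\nu))\le q\lambda_2^p+o(\nu).
\]
This contradicts $\lambda_1^p-\lambda_2^p\gtrsim\nu$, and (a) is proved.

\medskip\noindent{\it Step 4: The line through the two locations.}
From now on, $\theta/\psi\to\infty$. Thus $\|\lambda-1\|_\infty\lesssim\theta$. Put
\[
\alpha_\pm:=\lambda(\pm e),\qquad b_\pm(y):=\alpha_\pm(y\mp\theta r(\pm e)),\qquad
F_\pm:=F_{\pm e}.
\]
The directions $\pm e$ are useful because $b_{\pm e}$ are affine: $b_e(y)=b_+(y)$ for
$y>r(m)$, and $b_{-e}(y)=b_-(y)$ for $y>0$. We measure errors by
\[
\xi:=\eta\theta^{1-1/\beta}=\theta(\psi/\theta)^{1/\beta},\qquad
\xi_s:=\xi+\eta\theta/s.
\]
Then $\psi+\eta\theta\lesssim\xi=o(\theta)$, and $\xi_s\lesssim\xi$ for $s\gtrsim1$.

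Let $u\in\Gamma(\pm e,\eta)$ be a unit vector, $y\ge(1+c_0)r(m)$ and $\tau:=y/r(u)$.
Then $\tau\mp\theta\asymp y$, and
\[
b_u(y)=(\tau\mp\theta)\,\tilde r\left(u+\frac{\theta(\pm u-e)}{\tau\mp\theta}\right).
\]
The second factor is $\tilde r(u)+O(\eta\theta/y)$, and its derivative in $y$ is a.e.\
$O(\eta\theta/y^2)$. Also $r(u)=r(\pm e)+O(\eta)$, and $\lambda(u)=\alpha_\pm+O(\xi)$ by
\eqref{eq:interpolation}. Hence
\begin{equation}
\label{eq:axis-b}
b_u(y)=b_\pm(y)(1+O(\xi_y)),\qquad b_u'(y)=\alpha_\pm(1+O(\xi_y))\quad\text{a.e.},
\end{equation}
where $\xi_y=o(1)$ uniformly. Changing the variable of integration by the map
$b_\pm^{-1}\circ b_u$, we obtain $F_u(y)=(1+O(\xi_y))F_\pm(b_\pm^{-1}(b_u(y)))$.

Call a level $s$ \emph{regular} if $s\ge(1+2c_0)r(m)$. Since $s_1<1$, all levels in a
fixed neighborhood of $[1,\infty)$ are regular. For regular $s$ and either sign,
\eqref{eq:test} with $w=\eta$ now yields
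\begin{equation}
\label{eq:axis}
(1-C\xi_s)F_\pm(s+\rho_s)-C\psi\le G(s)\le(1+C\xi_s)F_\pm(s-\rho_s)+C\psi.
\end{equation}
Here $\rho_s$ is an upper bound for $|b_\pm^{-1}(b_u(y))-s|$ over the above $u$ and over
$|y-s|\le\delta s$. By \eqref{eq:axis-b} and $\delta\lesssim\psi$, we may take
$\rho_s=Cs\xi_s$. A finer choice is made in Step 6.

The two functions $F_\pm$ are linked by the affine map $T:=b_-^{-1}\circ b_+$, that is,
\[
Ty=\kappa y-\gamma,\qquad\kappa:=\alpha_+/\alpha_-=1+O(\theta),\qquad
\gamma:=\theta(\kappa r(e)+r(-e))\asymp\theta.
\]
Indeed, for $s>r(m)$ and positive $z\ge Ts$, a linear substitution gives
\begin{equation}
\label{eq:link}
F_-(z)\le\kappa\int_s^\infty\left(\frac{Ty}{y}\right)_+^{p-1}
\tilde h(b_+(y))\,y^{p-1}dy,
\end{equation}
with equality if $z=Ts$. Without the factor $(Ty/y)_+^{p-1}$, the integral would be
$F_+(s)$.

\medskip\noindent{\it Step 5: The fixed point of $T$.}
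We first show that $\kappa-1\gtrsim\theta$. If not, $(\kappa-1)_+=o(\theta)$ along a
subsequence. Put $\sigma:=\min(\gamma/2,1)\asymp\theta$, and let
$s_1+\sigma\le s\le2$. Both $\rho_s$ and $\rho_{s-\sigma}$ are $o(\theta)$, so
$s-\sigma-\rho_{s-\sigma}\ge T(s+\rho_s)$. Since $Ty/y\le\kappa$, \eqref{eq:link} gives
$F_-(s-\sigma-\rho_{s-\sigma})\le\kappa^pF_+(s+\rho_s)$. By \eqref{eq:axis},
\[
G(s-\sigma)-G(s)\lesssim(\kappa-1)_++\xi_{s-\sigma}.
\]
Sum this over $s=s_1+j\sigma$, $j=1,2,\ldots$, until $s\ge1$. There are $O(1/\theta)$
terms, and $s_1\asymp\theta$. Therefore
\[
q\le G(s_1)-G(1)\lesssim\frac{(\kappa-1)_++\xi}{\theta}+\eta\log(2+1/\theta).
\]
The right-hand side tends to zero, because $\theta\ge\psi\ge\eta^k$. This is a
contradiction.

So $\kappa-1\asymp\theta$, and $T$ has the fixed point
$s_0:=\gamma/(\kappa-1)\asymp1$, with $Ty-s_0=\kappa(y-s_0)$. There is little mass beyond
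it: for regular $s\asymp1$,
\begin{equation}
\label{eq:tail}
(\kappa-1)(s-s_0)\ge(\kappa+1)\rho_s\quad\Longrightarrow\quad G(s)\lesssim\psi/\theta.
\end{equation}
To see this, note that the hypothesis gives $s-\rho_s\ge s_0$ and
$T(s-\rho_s)\ge s+\rho_s$. As $Ty\ge y$ for $y\ge s_0$, the equality case of
\eqref{eq:link} shows
\[
\kappa F_+(s-\rho_s)\le F_-(T(s-\rho_s))\le F_-(s+\rho_s).
\]
By \eqref{eq:axis}, $(\kappa-1-C\xi)G(s)\lesssim\psi$, which proves \eqref{eq:tail}.

For $s\asymp1$ we have $\rho_s=o(\theta)$. Since $G(1)=q$, \eqref{eq:tail} with $s=1$
shows that $\liminf s_0\ge1$. Thus $s_0$ is regular and $s_0-r(m)\gtrsim1$. Using
\eqref{eq:tail} again, $G(s_0+\epsilon)\to0$ for every $\epsilon>0$. We put
\[
t_0:=b_+(s_0)=b_-(s_0)\asymp1.
\]
It remains to prove that $D=O(\psi)$.

\medskip\noindent{\it Step 6: A sharp drop at the fixed point.}
Let $E(u):=b_u(s_0)-t_0$, so that $D=\|E\|_\infty$ and $E(\pm e)=0$. By \eqref{eq:bu} and
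(a), $D\lesssim\theta$. The surface $s_0Z$ stays at distance $\gtrsim1$ from $m$, so $E$
has bounded $\beta$-H\"older norm.

Suppose, for contradiction, that $D/\psi\to\infty$ along a subsequence. We may assume
that either $\theta\to0$ or $\theta\gtrsim1$. Put $D_0:=\eta D^{1-1/\beta}$, so that
$\psi\le D_0=o(D)$. By \eqref{eq:interpolation}, $E$ oscillates by $O(D_0)$ in a cone of
half-angle $\eta$. Integrating the second relation in \eqref{eq:axis-b} from $s_0$, we see
that for regular $s\asymp1$ we may take
\[
\rho_s=C(D_0+\xi|s-s_0|)
\]
in \eqref{eq:axis} and \eqref{eq:tail}. We do so from now on. Choose $\ell>0$ with
\begin{equation}
\label{eq:ell}
\ell\to0,\qquad D_0=o(\theta\ell),\qquad\theta\ell=o(D),\qquad
\text{and }D=o(\ell)\text{ if }\theta\to0.
\end{equation}
For instance, take $\ell=(D_0/D+\theta)^{1/2}D/\theta$ if $\theta\to0$, and
$\ell=(D_0D)^{1/2}/\theta$ otherwise. Then $\psi/\theta=o(\ell)$, and
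$\rho_s=o(\theta|s-s_0|)$ uniformly for $|s-s_0|\ge\ell$. We claim that
\begin{equation}
\label{eq:drop}
G(s_0-\ell)\gtrsim\ell,\qquad G(s_0+\ell)\lesssim\psi/\theta=o(\ell).
\end{equation}

The second relation follows from \eqref{eq:tail}. By \eqref{eq:axis}, it also gives
$F_+(s_0+2\ell)\lesssim\psi/\theta$. The first relation is clear if $s_0-\ell\le1$, so
assume $s_0-\ell>1$. For $1<s\le s_0-\ell$, put
\[
s^*:=\max\{1,\ Ts+2\kappa\rho_s\}.
\]
Then $Ts\le s^*<s$. Hence $\rho_{s^*}\le\kappa\rho_s$, and
$s^*-\rho_{s^*}\ge T(s+\rho_s)$. For $y\ge1$, the ratio
$Ty/y=1+(\kappa-1)(y-s_0)/y$ is at most $1+C\theta\ell$ when $y\le s_0+2\ell$, and at most
$1+C\theta$ always. So \eqref{eq:link} gives
\[
F_-(s^*-\rho_{s^*})\le\kappa(1+C\theta\ell)F_+(s+\rho_s)+C\theta F_+(s_0+2\ell).
\]
The last term is $O(\psi)$. By \eqref{eq:axis},
\begin{equation}
\label{eq:recursion}
G(s^*)\le\Lambda G(s)+C\psi,\qquad\Lambda:=\kappa(1+C\xi+C\theta\ell).
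\end{equation}

Iterate $s\mapsto s^*$ from $s^{(0)}=s_0-\ell$ until $s^{(N)}=1$, and put
$y_j:=s_0-s^{(j)}$. At every step except the last,
\[
y_{j+1}=\kappa y_j\{1-O(\xi+D_0/y_j)\}\ge(1+c\theta)y_j.
\]
Since $y_0=\ell$ and $y_j\lesssim1$, we get $N\lesssim\theta^{-1}\log(1/\ell)$ and
$\sum_{j<N}D_0/y_j\lesssim D_0/(\theta\ell)\to0$. Moreover
$\xi/\theta=(\psi/\theta)^{1/\beta}\le\ell^{1/k}$, so
\[
N(\xi+\theta\ell)\lesssim\ell^{1/k}\log(1/\ell)\to0.
\]
It follows that $\Lambda^N\lesssim\kappa^{N-1}\lesssim y_{N-1}/y_0\lesssim1/\ell$. As
$\Lambda-1\gtrsim\theta$, \eqref{eq:recursion} yields
\[
q=G(1)\le\Lambda^N\{G(s_0-\ell)+C\psi/\theta\}\lesssim G(s_0-\ell)/\ell+o(1).
\]
This proves \eqref{eq:drop}.

For regular $s\asymp1$ we have $F_+(s)\asymp\tilde G(b_+(s))$. Thus \eqref{eq:axis} and
\eqref{eq:drop} also give, with $\tilde\ell:=2\alpha_+\ell$,
\begin{equation}
\label{eq:drop2}
\tilde G(t_0-\tilde\ell)\gtrsim\ell,\qquad\tilde G(t_0+\tilde\ell)=o(\ell).
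\end{equation}

\medskip\noindent{\it Step 7: The two drops occur along the same surface.}
We now reach a contradiction in each of the two cases.

Suppose first that $\theta\to0$, and put $H(y):=\tilde G(t_0+y)$. For $|y|\le6\ell$,
\eqref{eq:bu}, (a) and $\theta\ell=o(D)$ give $b_u(s_0+y)=t_0+E(u)+y+o(D)$. By
\eqref{eq:test} with $w=\eta$ and by \eqref{eq:Fu}, for all $v$ and $|y|\le5\ell$,
\begin{align*}
G(s_0+y)&\le(1+C\theta)H(y+E(v)-o(D))+C\psi,\\
G(s_0+y)&\ge(1-C\theta)H(y+E(v)+o(D))-C\psi.
\end{align*}
Use the first inequality at a maximizer of $E$ and the second at a minimizer. Since
$\max E-\min E\ge D$ and $D=o(\ell)$, we obtain
\[
H(y+D/2)\ge(1-C\theta)H(y)-C\psi,\qquad|y|\le4\ell.
\]
Apply this $O(\ell/D)$ times, starting from $y=-3\ell$. As $\theta\ell/D\to0$ and
$\psi\ell/D=o(\ell)$, the result is $H(3\ell)\ge(1-o(1))H(-3\ell)-o(\ell)$. This
contradicts \eqref{eq:drop2}, because $\alpha_+\to1$ and so $\tilde\ell\le3\ell$.

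Suppose next that $\theta\gtrsim1$, so that $\psi=o(\ell)$ and $\ell=o(D)$. Assume for the
moment that $E(v)\ge cD$ for some $v$. Put $w:=\max(\eta,\ell)$, so that
$w^\beta\le\ell$, and let
\[
U:=\Gamma(v,w)\cap\{|r-s_0|\le C_1\ell\}.
\]
For a large constant $C_1$, \eqref{eq:test} and \eqref{eq:drop} give
\[
\tilde P(U)\ge P(\Gamma(v,w))\{G(s_0-\ell)-G(s_0+\ell)-C\psi\}\gtrsim w^{p-1}\ell.
\]
On the other hand, $E$ oscillates by $o(D)$ in $\Gamma(v,w)$, by
\eqref{eq:interpolation}. Since $b$ is Lipschitz, $b\ge t_0+cD/2>t_0+\tilde\ell$ on $U$.
The set $U$ has diameter $O(w)$ and lies at distance $\gtrsim1$ from $m$, so it is
contained in a cone with vertex $m$ and half-angle $O(w)$. By independence and
\eqref{eq:drop2},
\[
\tilde P(U)\lesssim w^{p-1}\tilde G(t_0+\tilde\ell)=o(w^{p-1}\ell),
\]
a contradiction.

It remains to treat the case where $\theta\gtrsim1$ and $E(v)=-D$ for some $v$. We exchange
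the roles of the two distributions. Let $\tilde E(u):=r(m+t_0u/\tilde r(u))-s_0$. This
function has three properties.
\begin{itemize}
\item Its $\beta$-H\"older norm is bounded. Indeed, $t_0-b({\bf 0})=\alpha_-s_0\gtrsim1$, so
$\{b=t_0\}$ stays away from the origin.
\item $\|\tilde E\|_\infty\lesssim D$. Indeed, every ray from $m$ meets $s_0Z$, at a point
where $|b-t_0|\le D$, and $r$ is Lipschitz.
\item $\max\tilde E\gtrsim D$. Indeed, $b_v(s_0)=t_0-D$ and $b_v$ is Lipschitz and unbounded,
so $b_v(s)=t_0$ for some $s\ge s_0+cD$.
\end{itemize}
Step 1 applies equally to cones with vertex $m$, with $P$ and $\tilde P$ exchanged, and
\eqref{eq:drop} and \eqref{eq:drop2} are symmetric. So the argument of the preceding
paragraph, applied to $\tilde E$, gives a contradiction again. This completes the proof of
(b).

\medskip
We now combine (a) and (b). If $\theta=O(\psi)$, then (a) shows that
$\delta_H(\tilde Z,Z)$ and $\delta_H(\tilde\calZ,\calZ)$ are $O(\psi)$. If
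$\theta/\psi\to\infty$, then every ray from $m$ starts inside $s_0\calZ$ and meets its
boundary only where $|b-t_0|\le D$. Hence
\begin{equation}
\label{eq:common}
(t_0-D)\tilde\calZ\subset-m+s_0\calZ\subset(t_0+D)\tilde\calZ,\qquad D=O(\psi),
\end{equation}
and \eqref{eq:sandwich} shows that $\delta_H^*(\tilde Z,Z)$ and
$\delta_H^*(\tilde\calZ,\calZ)$ are $O(\psi)$.

Every sequence has a subsequence of one of these two kinds. Consequently, no sequence
satisfying \eqref{eq:close} has $\delta_H^*/\psi\to\infty$. Here the requirement $\eta\to0$
is automatic, because $\delta_H^*$ is bounded on $\calR(1)$. This is the following uniform
statement.

\begin{proposition}
\label{pr:stability}
There is a constant $C=C(p,k,A)$ such that, for all $\beta\in[1,k]$ and all
$P,\tilde P\in\calP(\beta)$,
\[
\max\left\{\delta_H^*(\tilde Z,Z),\ \delta_H^*(\tilde\calZ,\calZ)\right\}
\le C\,d(P,\tilde P)^{2\beta/(2\beta+p-1)}.
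\]
\end{proposition}

\subsection{Optimal rate of convergence}
\label{sec:rate}

In this subsection, we show that $\hat Z_n$ converges at the rate
\[
\psi_n(\beta):=\left(\frac{\log n}{n}\right)^{\beta/(2\beta+p-1)},
\]
that $\hat\mu_n$ does so unless $h$ is flat, and that the rate is optimal for the shape.

We begin with the upper bound. Let $P\in\calP(\beta)$, and let $\beta_n$ be the largest grid
value not exceeding $\beta$. Suppose $d(P_n,P)\le\epsilon_n$. Since $d^2$ is at most the total
variation distance, the dense sequence in $\calP(\beta_n)$ has a member within $2\epsilon_n$
of $P_n$. The classes are nested, so $\hat P_n\in\calP(\beta_n)$ and
$d(P,\hat P_n)\le3\epsilon_n$. Proposition \ref{pr:stability} bounds the loss by a constant
times
\begin{equation}
\label{eq:psi}
\psi:=(3\epsilon_n)^{2\beta_n/(2\beta_n+p-1)}\lesssim\psi_n(\beta),
\end{equation}
where we used $\beta-\beta_n\le1/\log n$. The loss is always bounded, so \eqref{eq:VC} gives
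the same bound in expectation. It also gives it almost surely for all large $n$.

Next we turn to the location. Fix $P\in\calP(\beta)$, and an outcome for which
$d(P_n,P)\le\epsilon_n$ for all large $n$. After one fixed translation and dilation, the pairs
$(P,\tilde P)=(P,\hat P_n)$ form a sequence as in Section \ref{sec:stability}, with $\psi$
as in \eqref{eq:psi}. If $\theta=O(\psi)$, then $\|\hat\mu_n-\mu\|$,
$\delta_H(\hat Z_n,Z)$ and $\delta_H(\hat\calZ_n,\calZ)$ are $O(\psi)$, by (a). We show that
otherwise $h$ is flat.

Pass to a subsequence with $\theta/\psi\to\infty$ and $s_0\to s_*>0$. By (b), $h=0$ a.e.\ on
$(s_*,\infty)$. Choose orthonormal coordinates $x(1),\ldots,x(p)$ with first axis $e$. A
coordinate cube $Q$ of fixed size contains the support of $P$, so
$\tilde P(Q^c)\le2\psi$. Choose a constant $M$ with $Q\subset\{b\le M\}$. Fix an integer
$j\ge0$; the constants below may depend on $j$ and $P$. On $Q$, each of the functions
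$\varphi(x)=|x(2)|^j$ and $\varphi(x)=x(1)|x(2)|^j$ is a.e.\ a mixture of indicators of boxes,
with a signed mixing measure of bounded total variation. Boxes belong to $\calB$, so
\begin{equation}
\label{eq:moments}
\int\varphi\,dP=\int_{\{b\le M\}}\varphi\,d\tilde P+O(\psi).
\end{equation}
Define the bounded quantities
\[
a_j:=\frac{p+j}{s_0^{p+j}}\int_0^\infty h(s)s^{p+j-1}ds,\qquad
\tilde a_j:=\frac{p+j}{t_0^{p+j}}\int_0^M\tilde h(s)s^{p+j-1}ds,
\]
\[
U_j:=\int_{s_0\calZ}|x(2)|^jdx\asymp1,\qquad W_j:=\int_{s_0\calZ}x(1)|x(2)|^jdx.
\]
For a function which is positively homogeneous of degree $j$, the $P$-integral is $a_j$ times
the Lebesgue integral over $s_0\calZ$. The analogous formula, with homogeneity about $m$, holds
for $\tilde P$ restricted to $\{b\le M\}$, with $\tilde a_j$ and $m+t_0\tilde\calZ$. By
\eqref{eq:common}, the two bodies differ by a set of volume $O(\psi)$. Writing
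$x(1)=(x(1)-\theta)+\theta$, we find from \eqref{eq:moments} that
\[
a_jU_j=\tilde a_jU_j+O(\psi),\qquad
a_{j+1}W_j=\tilde a_{j+1}(W_j-\theta U_j)+\theta\tilde a_jU_j+O(\psi).
\]
The first relation gives $\tilde a_j=a_j+O(\psi)$ for every $j$. The second then gives
$\theta(a_j-a_{j+1})=O(\psi)$, so $a_j-a_{j+1}\to0$. Hence there is a constant $a$ with
\[
\int_0^{s_*}h(s)s^{p+j-1}ds=a\int_0^{s_*}s^{p+j-1}ds\qquad\text{for all }j\ge0.
\]
Moments determine a finite measure on a bounded interval, so $h$ is flat.

Finally, we prove the lower bound by the usual perturbation method for the sup-norm, with an
extra argument for translations. We use Theorem 2.5 of Tsybakov \cite{T09} in the following
form. Suppose that $M+1\ge3$ hypotheses are pairwise at least $2\zeta$ apart in a pseudometric,
and that the Kullback--Leibler divergence of each sampling distribution from the first is at
most $(\log M)/10$. Then every estimator has maximal risk at least $c\zeta$, with an absolute
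constant $c>0$.

Take $\mu={\bf 0}$, $h(s)=p\exp(-s^p)$, $\psi=\psi_n(\beta)$ and $\eta=\psi^{1/\beta}$. Let
$e_1,\ldots,e_p$ be the standard basis. Choose $M\asymp\eta^{-(p-1)}$ unit vectors $v_i$ within
angle $\pi/4$ of $e_1$ and at mutual distances at least $4\eta$, and unit vectors
$v_i'\perp v_i$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$
on $[1,\infty)$. Let $f_0$ be the uniform density on $\bbS^{p-1}$, and for a small $c_1>0$ put
\[
f_i(u):=f_0\left\{1+c_1\psi\,\chi\left(\frac{\|u-v_i\|}{\eta}\right)\frac{u^Tv_i'}{\eta}\right\},
\qquad1\le i\le M.
\]
By symmetry, each $f_i$ integrates to one. The homogeneous extensions $r_i$ of $f_i^{-1/p}$,
$0\le i\le M$, lie in $\calR(\beta)$ if $A$ is at least some $A_0(p,k)$.

Under $({\bf 0},r_i,h)$, the variable $r_i(x)^p=\|x\|^p/f_i(u)$ is standard exponential and
independent of the direction $u$. So the divergence of the $i$th sampling distribution from
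the zeroth is
\[
n\int f_i\left(\frac{f_i}{f_0}-1\right)du=n\int\frac{(f_i-f_0)^2}{f_0}du
\lesssim c_1^2n\psi^2\eta^{p-1}=c_1^2\log n.
\]
This is at most $(\log M)/10$ for small $c_1$ and large $n$.

For $i\ge1$, the shape $Z_i$ has a point at height $\gtrsim\psi$ above the sphere $Z_0$. For
$j\ne i$, the shape $Z_j$ agrees with $Z_0$ in all directions within $\eta\ge\psi$ of the
direction of that point. Thus $\delta_H(Z_i,Z_j)\gtrsim\psi$. Moreover, the support functions of
all the $Z_i$ agree in the directions $-e_1,e_2,\ldots,e_p$. So, for every vector $c$,
\[
\delta_H(Z_i+c,Z_j)\ge\max\left\{\|c\|/\sqrt p,\ \delta_H(Z_i,Z_j)-\|c\|\right\}.
\]
Hence $\delta_H^*(Z_i,Z_j)\gtrsim\psi$, and the lower bound follows.

Putting the three parts together, we arrive at our main result.

\begin{theorem}
\label{th:main}
Let $p\ge2$, $k\ge1$ and $A\ge A_0(p,k)$. Let $x_1,\ldots,x_n$ be i.i.d.\ from
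$P=(\mu,r,h)$, and let $\hat\mu_n$ and $\hat Z_n$ be the estimators of Section
\ref{sec:estimator}, which use no knowledge of $\mu$, $h$ or $\beta$. For every
$\beta\in[1,k]$, the following hold.
\begin{itemize}
\item[{\rm(i)}] There is a constant $C=C(p,k,A)$ such that, for all $n\ge2$,
\[
\sup_{\mu\in\bbR^p}\ \sup_h\ \sup_{r\in\calR(\beta)}E\,\delta_H^*(\hat Z_n,Z)
\le C\left(\frac{\log n}{n}\right)^{\beta/(2\beta+p-1)},
\]
where $h$ ranges over all generators. Moreover,
$\delta_H^*(\hat Z_n,Z)=O(\psi_n(\beta))$ a.s.\ for every $P\in\calP(\beta)$.
\item[{\rm(ii)}] If $P\in\calP(\beta)$ and $h$ is not flat, then
\[
\delta_H(\hat Z_n,Z)+\|\hat\mu_n-\mu\|=O(\psi_n(\beta))\qquad{\rm a.s.}
\]
\item[{\rm(iii)}] There is a constant $c>0$ such that, for all large $n$, every estimator
$\bar Z_n$ satisfies
\[
\sup_{r\in\calR(\beta)}E\,\delta_H^*(\bar Z_n,Z)
\ge c\left(\frac{\log n}{n}\right)^{\beta/(2\beta+p-1)},
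\]
even when $\mu={\bf 0}$ and $h(s)=p\exp(-s^p)$ are known.
\end{itemize}
Parts {\rm(i)} and {\rm(ii)} also hold with $\hat\calZ_n,\calZ$ in place of $\hat Z_n,Z$.
\end{theorem}

Every convex shape belongs to $\calR(1)$ once $A$ is large enough. So convex contours can be
estimated at the rate $(\log n/n)^{1/(p+1)}$ with unknown location and without log-concavity.

\section{Illustrations by examples}
\label{sec:examples}

In this section, we apply our theorems to the two kinds of planar shapes considered in
\cite{K17}, now with an unknown location.

\subsection{Triangular shape}

Let $Z$ be a triangle around the origin, so that $r\in\calR(1)$ for a suitable $A$. Take
$h(s)\propto s/(1+s)^4$. The distribution has no mean, and its density vanishes at $\mu$, so
neither of the plug-in methods suggested in \cite{K17} applies. Theorem \ref{th:main}(ii) gives
$\delta_H(\hat Z_n,Z)=O((\log n/n)^{1/3})$ a.s.

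Next take $h(s)\propto1(s<1)+\epsilon\,1(s<2)$. For $\epsilon=o(1/n)$, the sample is
asymptotically indistinguishable from a uniform sample on the triangle $\mu+\calZ$. Hence no
estimator of the location is consistent uniformly over such models. The bound in Theorem
\ref{th:main}(i) is nevertheless uniform in $\epsilon\ge0$.

\subsection{$l_{1/2}$-spherical shape}

Let $r(x)\propto(|x(1)|^{1/2}+|x(2)|^{1/2})^2$. This shape has cusps, and $r$ is not Lipschitz,
so Theorem \ref{th:main} does not apply. Theorem \ref{th:consistency} does. For
$h(s)\propto\exp(-cs^{1/2})$, as in \cite{K17}, and for any other piecewise continuous generator
which is not flat, we have $\delta_H(\check Z_n,Z)\to0$ and $\check\mu_n\to\mu$ a.s.

\section{Concluding remarks}
\label{sec:remarks}

In this paper, we removed the assumption of a known location from the estimation of the shape,
and showed that an unknown location and an arbitrary generator leave the minimax rate unchanged
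for every $\beta\ge1$.

Some questions remain. Our theorems do not cover a non-Lipschitz $r$ combined with a generator
which is discontinuous on a set of positive measure, although the theorem of \cite{K17} covers
this case when the location is known. We have not determined the rate for $\beta<1$, and we do
not claim that the rate for $\hat\mu_n$ is optimal. Finally, both estimators are defined by a
search over an infinite-dimensional class, and the constant in Proposition \ref{pr:stability} is
not explicit. It would be useful to find an efficiently computable estimator with the same
guarantee.

\begin{thebibliography}{99}

\bibitem{BKMP09} P. Baldi, G. Kerkyacharian, D. Marinucci and D. Picard, Adaptive density
estimation for directional data using needlets, {\it Annals of Statistics} {\bf 37} (2009),
3362--3395.

\bibitem{BBL05} S. Boucheron, O. Bousquet and G. Lugosi, Theory of classification: a survey of
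some recent advances, {\it ESAIM: Probability and Statistics} {\bf 9} (2005), 323--375.

\bibitem{D88} D. L. Donoho, One-sided inference about functionals of a density,
{\it Annals of Statistics} {\bf 16} (1988), 1390--1420.

\bibitem{FOS95} C. Fern\'andez, J. Osiewalski and M. F. J. Steel, Modeling and inference with
$v$-spherical distributions, {\it Journal of the American Statistical Association} {\bf 90}
(1995), 1331--1340.

\bibitem{K17} H. Kamiya, Estimation of the shape of the density contours of star-shaped
distributions, arXiv:1701.05994, 2017.

\bibitem{KTK08} H. Kamiya, A. Takemura and S. Kuriki, Star-shaped distributions and their
generalizations, {\it Journal of Statistical Planning and Inference} {\bf 138} (2008),
3429--3447.

\bibitem{LR16} E. Liebscher and W.-D. Richter, Estimation of star-shaped distributions,
{\it Risks} {\bf 4} (2016), no.~4.

\bibitem{LR20} E. Liebscher and W.-D. Richter, Modelling with star-shaped distributions,
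{\it Dependence Modeling} {\bf 8} (2020), 45--69.

\bibitem{T97} A. B. Tsybakov, On nonparametric estimation of density level sets,
{\it Annals of Statistics} {\bf 25} (1997), 948--969.

\bibitem{T09} A. B. Tsybakov, {\it Introduction to Nonparametric Estimation}, Springer, New York,
2009.

\bibitem{VW96} A. W. van der Vaart and J. A. Wellner, {\it Weak Convergence and Empirical
Processes}, Springer, New York, 1996.

\bibitem{XS21} M. Xu and R. J. Samworth, High-dimensional nonparametric density estimation via
symmetry and shape constraints, arXiv:1903.06092, 2019.

\bibitem{Y85} Y. G. Yatracos, Rates of convergence of minimum distance estimators and
Kolmogorov's entropy, {\it Annals of Statistics} {\bf 13} (1985), 768--774.

\end{thebibliography}

\end{document}
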